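# Discrete adjoints with O(h) viscosity across a weak shock of a 2×2 system of conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study adjoint-based derivative computation for optimal control problems governed by strictly hyperbolic 2×2 systems, discretized by three-point schemes with numerical viscosity $O(h)$. The state is piecewise smooth with one weak Lax shock, whose speed is constant or satisfies a finite type condition. The numerical flux is smooth and strictly monotone in each characteristic field. The initial jump is replaced by a prescribed profile whose width in cells is independent of $h$. We prove that the adjoint scheme is uniformly stable in total variation, and that it converges to the correct adjoint state unless the shock speed in mesh units is a rational constant. This holds for Lipschitz end data and, after a local correction of the end data, for nonlinear objective functionals. No condition is imposed on the adjoint scheme along the shock. An example with a stationary shock shows that the exception cannot be dropped: the discrete derivative converges to a wrong value, and no correction of the end data near the shock with uniformly bounded variation repairs it.

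**Keywords:** systems of conservation laws, adjoint state, finite difference schemes, shock capturing, grid resonance

## 1. Introduction

Consider the optimal control of a strictly hyperbolic system of two conservation laws

$$y_t+f(y)_x=0,\quad (t,x)\in(0,T)\times\mathbb R,\qquad y(0,x)=u(x), \tag{1}$$

with the objective functional

$$J(y)=\int_{\mathbb R}\psi(x,y(T,x))\,dx, \tag{2}$$

where $\psi$ is smooth and vanishes for large $|x|$. Gas dynamics and shallow water flow are the standard examples. In practice, the gradient with respect to $u$ is obtained by transposing the linearization of a shock-capturing scheme. We ask whether this gradient converges when the scheme resolves a shock within a bounded number of cells.

For convex scalar laws much is known. Gosse and James (2000) proved convergence of adjoint schemes for Lipschitz end data. Giles (2002) observed that the exact discrete adjoint of a nonlinear objective can have a wrong limit, and Giles and Ulbrich (2010a,b) restored convergence by a viscosity $O(h^\alpha)$ with suitable $\alpha<1$. Schäfer Aguilar, Schmitt, Ulbrich and Moos (2019) showed that the defect lies entirely in the end data: after a correction near the shock, viscosity $O(h)$ suffices. Their proof rests on monotonicity and a one-sided Lipschitz condition.

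Neither tool is available for systems, and there is a further difficulty. One family of backward characteristics runs into the shock $x=\xi(t)$. The adjoint state must therefore satisfy

$$p_t+f'(y)^\top p_x=0\quad(x\ne\xi(t)),\qquad [p]=0,\qquad [y]\cdot\frac{d}{dt}p(t,\xi(t))=0, \tag{3}$$

where $[\,\cdot\,]$ is the jump across the shock. The discrete adjoint does not impose the last condition, and a correction of the end data cannot impose it either.

The continuous sensitivity calculus for systems is developed in Bressan and Marson (1995) and Breitkopf and Ulbrich (2025). For stationary problems, Giles and Pierce (2001) derived the interior condition, and Schütz, Noelle, Steiner and May (2013) studied it by vanishing viscosity. Peter, Renac and Labbé (2020) discuss whether discrete Euler adjoints satisfy the shock relations in the limit. Herty and Zhou (2024) compute sensitivities by tracking the shock. We know of no earlier convergence proof for the adjoint of a shock-capturing scheme with viscosity $O(h)$ for a general 2×2 system.

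We show that the answer depends on the arithmetic of the shock speed in mesh units. For one weak shock, under Assumptions 1–3 and with prepared initial data, the discrete adjoint converges unless this speed is a rational constant (Theorems 1 and 2). At constant rational speed it can fail (Theorem 3). Strong or interacting shocks, larger systems and unprepared initial data are not covered, and we prove no rate for the adjoint.

Resonance between a shock and the grid is a known obstacle. Serre (1996) observed that the mass of a discrete shock profile need not vary in the direction of the jump, and our counterexample uses this effect. Baiti, Bressan and Jenssen (2005) showed that speeds close to a rational number produce oscillations of non-negligible variation far from the shock. Liu and Yu (1999) constructed profiles under a Diophantine condition. An accelerating shock passes through infinitely many resonances, so no such condition is available here.

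Our main device is to compare the numerical solution with its translates by lattice vectors $(\tau,\ell)$, where $\ell/\tau$ approximates the shock speed. The comparison bounds the oscillations emitted at all resonances together. At irrational speed it also produces arbitrarily small displacements of the numerical shock, and these enforce the last condition in (3).

Section 2 describes the continuous problem. Section 3 states and proves the convergence results. Section 4 lists schemes to which they apply, and Section 5 contains the counterexample.

## 2. Continuous problem

**Assumption 1.** The flux $f$ is smooth on an open set $\mathcal U\subset\mathbb R^2$, and $f'$ has eigenvalues $a_1<a_2$. There are smooth coordinates $w=(w_1,w_2)$ on $\mathcal U$ whose gradients $l_i=\nabla w_i$ are left eigenvectors. With the dual basis $r_1,r_2$, we have $\nabla a_1\cdot r_1<0$.

Fix a compact set $\mathcal K\subset\mathcal U$ and a number $\Lambda\ge1$.

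**Assumption 2.** We have $T\le\Lambda$. The weak solution $y$ takes values in $\mathcal K$ and is constant near $x=-\infty$ and near $x=+\infty$. It is smooth up to the boundary on both sides of a smooth Lax 1-shock $x=\xi(t)$, with traces $y_\pm(t)$. Moreover, $|y_x|\le\Lambda$ off the shock and $\delta\le|[y]|\le\Lambda\delta$. Finally,

$$\big|\{t\in I:\ |\dot\xi(t)-v|\le r\}\big|\le\Lambda\Big(\frac{r}{\operatorname{osc}_I\dot\xi}\Big)^{1/\Lambda}|I| \tag{4}$$

for all intervals $I\subset[0,T]$, all $v\in\mathbb R$ and all $r>0$.

Condition (4) is void for constant speed, and it holds if $\max|\ddot\xi|\le\frac\Lambda2\min|\ddot\xi|$. It is the finite type condition of Kleinbock and Margulis (1998) and also allows inflection points of finite order. Shocks of a genuinely nonlinear second field are treated by reflection.

Let $\Phi$ be the continuous potential with $\Phi_x=y$ and $\Phi_t=-f(y)$. Differentiating along a smooth family of such solutions, we find that the variation $Z$ of $\Phi$ satisfies

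$$Z_t+f'(y)Z_x=0\quad(x\neq\xi(t)),\qquad [Z]=\zeta(t)[y], \tag{5}$$

where $-\zeta$ is the variation of $\xi$. Only the second family on the right leaves the shock, and $l_1(y_+)[y]\ne0$. Hence (5) is a standard linear boundary value problem. It has a unique solution, smooth on both sides, for smooth data that are constant near the initial shock position (Li and Yu, 1985).

**Definition 1.** Let $\pi\in BV(\mathbb R;\mathbb R^2)$ have compact support, and let $\pi_*\in\mathbb R^2$. The *adjoint state* with end data $(\pi,\pi_*)$ is the function $p$ such that

$$\int p(t_1,x)\cdot\varphi(x)\,dx=\int_{x\ne\xi(T)}\pi\cdot Z_x(T,x)\,dx+\pi_*\cdot[Z](T) \tag{6}$$

for all $t_1\in[0,T)$ and $\varphi\in C_c^\infty(\mathbb R\setminus\{\xi(t_1)\};\mathbb R^2)$. Here $Z$ solves (5) with $Z(t_1,x)=\int_{-\infty}^x\varphi$. For continuous $\pi$ we take $\pi_*=\pi(\xi(T))$.

This determines $p$ uniquely, and an integration by parts shows that piecewise $C^1$ solutions of (3) satisfy (6). For the objective (2) the end data are

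$$\pi=\psi_y(x,y(T,x)),\qquad \pi_*=\int_0^1\psi_y\big(\xi(T),y_-(T)+\theta[y](T)\big)\,d\theta. \tag{7}$$

Then $\pi_*\cdot[y]=[\psi]$, so for $t_1=0$ the right side of (6) is the derivative of $J$ in the direction $\varphi$. Thus $p(0,\cdot)$ is the gradient.

## 3. Discrete approximation

### 3.1. Finite difference schemes for state, sensitivity and adjoint equation

Fix $\lambda>0$. Put $x_j=jh$ and $t_n=n\lambda h$, and choose $N$ with $t_N\le T<t_{N+1}$. Grid functions are identified with step functions on the cells $[t_n,t_{n+1})\times[x_{j-1},x_j)$. We write $\Delta^\pm$ for the forward and backward differences in $j$, and $\Delta$ for either one. The state $y_h=(y_j^n)$ is computed by

$$y_j^{n+1}=y_j^n-\lambda\Delta^-F_j^n,\qquad F_j^n=F(y_j^n,y_{j+1}^n). \tag{8}$$

**Assumption 3.** The flux $F$ is smooth near the diagonal, $F(y,y)=f(y)$, and

$$\lambda\partial_1F(y,y)r_i=\alpha_i^-(y)r_i,\qquad-\lambda\partial_2F(y,y)r_i=\alpha_i^+(y)r_i,$$

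where $\alpha_i^\pm>0$ and $\alpha_i^0=1-\alpha_i^--\alpha_i^+>0$.

The transpose of the linearization of (8) is the adjoint scheme

$$p_j^n=p_j^{n+1}+\lambda\big((\partial_1F_j^n)^\top\Delta^+p_j^{n+1}+(\partial_2F_{j-1}^n)^\top\Delta^-p_j^{n+1}\big). \tag{9}$$

We start (8) from the *prepared data* of Section 3.2. These are the cell averages of $u$, except that the jump is replaced by a profile with exponential tails and a width of $O(1/\delta)$ cells.

**Theorem 1.** *Let Assumptions 1 and 3 hold. For every $\mathcal K$ and $\Lambda$ there is $\delta_0>0$ with the following property. Let $y$ satisfy Assumption 2 with $\delta\le\delta_0$, and let $y_h$ be computed from prepared data with $h$ small.*

1. *For all finitely supported end data, $|p^n|_{TV}\le C|p^N|_{TV}$, with $C$ independent of $h$ and $n$.*
2. *Suppose that $\lambda\dot\xi$ is not a rational constant. If $p_j^N=\pi(x_j)$, where $\pi$ is Lipschitz with compact support, then the adjoint state $p$ exists and*
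$$\sup_{0\le t<T}\|p_h(t)-p(t)\|_{L^1}\to0\qquad(h\to0).$$

For the objective (2) we use the cutoff of Schäfer Aguilar et al. (2019). Let $\xi_h$ be a grid point at which $|\Delta^+y^N_j|$ is largest. For $r>0$, define $\pi_h$ by the integral in (7), with $\xi_h$ and $y_h(T,\xi_h\pm r)$ in place of $\xi(T)$ and $y_\pm(T)$. Set

$$p_j^N=\chi_j\pi_h+(1-\chi_j)\psi_y(x_j,y_j^N),\qquad \chi_j=\min\{1,\max\{2-|x_j-\xi_h|/r,0\}\}. \tag{10}$$

**Theorem 2.** *Under the assumptions of Theorem 1, point 2, there is a function $r_0(h)\to0$ with the following property. If $r=r(h)\to0$, $r\ge r_0(h)$ and $r/h\to\infty$, then the solution of (9), (10) converges, in the same norm, to the adjoint state with end data (7). If $\lambda\dot\xi(T)$ is irrational, one can take $r_0=0$.*

**Conventions.** In the rest of Section 3 we rescale time so that $\lambda=1$. We put $s=\dot\xi$ and extend it by constants outside $[0,T]$. We set $\varepsilon=\delta^K$, where $K$ is a large absolute integer.

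Constants $C,c$ depend only on $f,F,\mathcal K,\Lambda,K$. Constants $C_*$ are only required to be independent of $h$. We write $A\lesssim A'$ if $A\le C\delta^{-k}A'$ with an absolute exponent $k$ that *does not depend on $K$*. First $K$ is chosen, then $\delta_0$, and then $h$ is taken small. A star, as in $|Z|^*$, denotes the maximum over neighbouring grid points.

The numerical solution has a potential $\Phi_h$ with $\Delta^-\Phi_h=y_h$ and $\Phi_j^{n+1}=\Phi_j^n-F_j^n$. Given two grid functions $y',y''$, let $A^-_j$ and $A_j^+$ be the means of $\partial_1F$ and $-\partial_2F$ on the segment from $(y_j'',y''_{j+1})$ to $(y'_j,y'_{j+1})$. The *linear scheme of the pair* $(y',y'')$ is

$$Z_j^{n+1}=Z_j^n-A_j^-\Delta^-Z_j^n+A_j^+\Delta^+Z_j^n+G_j^n. \tag{11}$$

The difference of the potentials of two solutions of (8) satisfies (11) with $G=0$. For $y'=y''=y_h$ we call (11) the *sensitivity scheme*. If in this case $G=0$, then $\Delta^-Z$ solves the linearization of (8), and

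$$\sum_jp_j^n\cdot\Delta^-Z_j^n=-\sum_j\Delta^+p_j^n\cdot Z_j^n\quad\text{is independent of }n. \tag{12}$$

### 3.2. An approximate solution

We use matched expansions, as Goodman and Xin (1992) do for viscous shocks. Let $y^c=y-y_\pm(t)$ for $\pm(x-\xi(t))>0$. This function vanishes on the shock and has Lipschitz constant at most $C$.

**Lemma 1.** *There are a smooth function $\xi_1(t)$ and a grid function $\bar\Phi$ with the following properties. Put*

$$z=j-\xi(t_n)/h-\xi_1(t_n),\qquad \mathsf e=e^{-c\delta|z|},\qquad\bar y=\Delta^-\bar\Phi,\qquad \bar G=\bar\Phi_j^{n+1}-\bar\Phi_j^n+F(\bar y_j^n,\bar y_{j+1}^n).$$

*Then*

$$\bar y=U(z,t_n)+y^c(t_n,x_j)+O(C_*h),\qquad \bar G=G_0(z,t_n)+O(C_*h\mathsf e+C_*h^2), \tag{13}$$

$$|\Delta\bar y|\le C(\delta^2\mathsf e+h),\qquad|\Delta w_2(\bar y)|\le C(\delta^3\mathsf e+h). \tag{14}$$

*Here $U=y_-+(1+e^{-\kappa z})^{-1}[y]+O(\delta^2\mathsf e)$ with $\kappa(t)\asymp\delta$, and*

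$$|U_z|\le C\delta^2\mathsf e,\quad|U_t|\le C+C_*\mathsf e,\quad|G_0|+|\partial_zG_0|\le\varepsilon^2\mathsf e,\quad|\partial_tG_0|\le C_*\mathsf e. \tag{15}$$

By *prepared data* we mean $y_j^0=\bar y_j^0$ for a grid function with these properties.

*Proof.* *The profile.* Fix $t$ and evaluate $a_i,l_i,r_i,\alpha_i^\pm$ at $y_-$. Write $[y]=\varsigma r_1+O(\varsigma^2)$ with $\varsigma\asymp\delta$. Then $s=a_1+\gamma\varsigma/2+O(\varsigma^2)$, where $\gamma=\nabla a_1\cdot r_1<0$. For a function $V(z)$ with limits $y_\pm$, put

$$\mathcal R=F\Big(\int_{z-1}^zV,\int_z^{z+1}V\Big)-f(y_-)-\int_{z-s}^z(V-y_-).$$

Its leading part is $f(V)-f(y_-)-s(V-y_-)-\frac12(\partial_1F-\partial_2F-s^2)V'$. Let $\nu_0=\frac12(\alpha_1^-+\alpha_1^+-a_1^2)>0$, and let $\phi$ solve $\nu_0\phi'=\frac{|\gamma|}2\phi(1-\phi)$ with $\phi(0)=\frac12$. For $V=y_-+\phi(\varsigma z)[y]$ we obtain $l_2\mathcal R=O(\varsigma^2)$ and $l_1\mathcal R=O(\varsigma^3)$. These remainders, and all that follow, decay exponentially in $\varsigma z$ together with their derivatives.

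Suppose that $l_2\mathcal R=O(\varsigma^k)$ and $l_1\mathcal R=O(\varsigma^{k+1})$. Add $\varsigma^k(\phi_1r_1+\phi_2r_2)(\varsigma z)$ to $V$. The leading coefficients of the two remainders change by

$$(a_2-a_1)\phi_2\qquad\text{and}\qquad\gamma(\phi-\tfrac12)\phi_1-\nu_0\phi_1'+\phi\,\phi_2\,l_1f''(r_1,r_2).$$

Choose $\phi_2$ to cancel the first coefficient. Then choose $\phi_1$, with $\phi_1(0)=0$, to cancel the second. Since $\phi'$ solves the homogeneous equation, $\phi_1$ decays exponentially. After finitely many steps, $|\mathcal R|+|\mathcal R_z|\le\varepsilon^2\mathsf e/2$.

The construction is smooth in $t$. Put $\Theta=\int_{-\infty}^z(V-y_-)$ and $\Theta_\infty(t)=\lim_{z\to\infty}(\Theta-[y]z)$.

*The outer correction.* On each side of the shock, $h^{-1}\Phi$ has the residual $h\mathcal T+O(C_*h^2)$ with a smooth $\mathcal T$. We construct a function $\Psi$, smooth on both sides, and $\xi_1$ such that

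$$\Psi_t+f'(y)\Psi_x=-\mathcal T,\qquad|[\Psi]+\xi_1[y]-\Theta_\infty|\le\varepsilon^3.$$

Extend the coefficients from each side, and solve the two Cauchy problems with the constant data $0$ and $\Theta_\infty(0)$. Modulo $[y]$, the defect in the jump relation is a smooth multiple of $r_2$ that vanishes at $t=0$. Cut it off on a time interval so short that the discarded part is at most $\varepsilon^3$. Remove the rest by solving (5) on the right with zero initial data and this inhomogeneous boundary condition.

*Gluing.* Let $\Phi^\pm$ be smooth extensions of $h^{-1}\Phi+\Psi$ from the two sides. Take a smooth $\chi$ with $\chi=0$ for $z\le-1$ and $\chi=1$ for $z\ge1$, and set

$$\bar\Phi=\Phi^-+\Theta+\chi(z)\big(\Phi^+-\Phi^--[y]z-\Theta_\infty\big).$$

For bounded $z$, the last bracket is the remaining defect plus $O(C_*h)$. For $\pm z\ge1$, $\bar\Phi$ is $\Phi^\pm$ plus an exponentially decaying term. Taylor expansion gives (13) and (15), where $U$ and $G_0$ equal $\int_{z-1}^zV$ and $\mathcal R$ up to $O(\varepsilon^3)$ terms supported in $|z|\le3$. It also gives (14), because $l_2(U)[y]=O(\delta^2)$. □

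### 3.3. Characteristic walks

For a grid function $\hat y$, define

$$P_ig_j=\alpha_i^-(\hat y_j^n)g_{j-1}+\alpha_i^0(\hat y^n_j)g_j+\alpha_i^+(\hat y_j^n)g_{j+1}.$$

The *$i$-walk* from $(n,j)$ is the Markov chain $(n-m,J_m)$ that has these transition probabilities, evaluated at $(n-m-1,J_m)$. The mean increment of $J_m$ is $-a_i(\hat y)$. If $g^{n+1}=P_ig^n+H^n$, then for every stopping time $\mathsf m\le n$,

$$g_j^n=\mathbb E_i\Big(g^{n-\mathsf m}_{J_{\mathsf m}}+\sum_{m<\mathsf m}H^{n-m-1}_{J_m}\Big). \tag{16}$$

The next lemma is a discrete form of the reverse Poincaré argument for diffusions (Bakry, Gentil and Ledoux, 2014).

**Lemma 2.** *Suppose that, on a backward cone of depth $M\ge1$ at $(n,j)$, the coefficients of $P_i$ differ by at most $1/M$ between neighbours in space or time. Then*

$$|\Delta^+g_j^n|\le CM^{-1/2}\max_{|j'-j|\le1}\big(\mathbb E_{i}^{(n,j')}|g^{n-M}_{J_M}|^2\big)^{1/2}+CM^{1/2}\sup|H|, \tag{17}$$

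*where the supremum is taken over the cone.*

*Proof.* Let $H=0$. Taking differences gives

$$\Delta^+g_j^{n+1}=\alpha_j^-\Delta^+g^n_{j-1}+(1-\alpha_j^+-\alpha_{j+1}^-)\Delta^+g^n_j+\alpha^+_{j+1}\Delta^+g^n_{j+1}.$$

Extend $g$ by one time step, and start the walk at $(n+1,j)$. The coefficients above are at most $1+C/M$ times its transition probabilities. Therefore $|\Delta^+g_j^n|\le C\,\mathbb E|\Delta^+g^{n-m}_{J_m}|$ for $m\le M$.

The process $g^{n+1-m}_{J_m}$ is a martingale. Its increment at step $m$ has conditional variance at least $c|\Delta^+g^{n-m}_{J_m}|^2$. Summing the variances gives (17) for $H=0$. Duhamel's formula adds $C\sum_{m<M}(m+1)^{-1/2}\sup|H|$. □

For $\rho\ge1$, we measure the rational approximation of a speed $v$ by

$$\beta(v,\rho)=\min_{\tau\in\mathbb N,\ \ell\in\mathbb Z}\Big(\rho\,\Big|v-\frac\ell\tau\Big|+\frac\tau\rho\Big).$$

This function is $\rho$-Lipschitz in $v$, and it changes by a bounded factor when $\rho$ does. Dirichlet's theorem gives $\beta\le2$.

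**Lemma 3.** *Let $\rho$ range over the powers of $\sqrt2$ with $\rho\ge1$, and let $I_\rho\subset[0,T]$ be intervals that increase with $\rho$. Then*

$$\sum_\rho\frac1{|I_\rho|}\int_{I_\rho}\beta(s(t),\rho)\,dt\le C.$$

*The same bound holds with any constant in place of $s(t)$.*

*Proof.* Fix $0<\eta<1$, and suppose that $\rho\ge1/\eta$ and $\beta(v,\rho)>2\eta$. Dirichlet's theorem gives $\tau\le\eta\rho$ and $\ell$ with $|v-\ell/\tau|\le1/(\tau\eta\rho)$. It follows that

$$\tau<\eta^{-2},\qquad\eta<\rho|v-\ell/\tau|\le1/\eta.$$

Distinct fractions with such denominators are at least $\eta^4$ apart.

Let $m_\rho$ be the proportion of $t\in I_\rho$ with $\beta(s(t),\rho)>2\eta$, and put $\kappa_\rho=\rho\operatorname{osc}_{I_\rho}s$. Only $O(\log(2/\eta))$ values of $\rho$ satisfy $\rho<16\eta^{-5\Lambda}$ or $\eta/2<\kappa_\rho<1/\eta$. We discard them.

Suppose that $\kappa_\rho\le\eta/2$ and $m_\rho>0$. For a point $t_0$ common to all $I_\rho$ we get $\eta/2<\rho|s(t_0)-\ell/\tau|\le2/\eta$. By the separation, the fraction is the same for all these $\rho$. So there are only $O(\log(2/\eta))$ of them.

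If $\kappa_\rho\ge1/\eta$, at most $1+3\eta^{-4}\operatorname{osc}_{I_\rho}s$ fractions are relevant. By (4),

$$m_\rho\le C(\eta\kappa_\rho)^{-1/\Lambda}+C\eta^{-4}(\eta\rho)^{-1/\Lambda}.$$

These terms have a bounded sum. Hence $\sum_\rho m_\rho\le C\log(2/\eta)$, and integration over $\eta$ proves the lemma. A constant function satisfies (4) trivially. □

We now introduce weights:

$$d=\min\{\delta^{-1}+|z|,\ \delta^2/h\},\qquad\omega=d^{-9/8}+h^{1/2}d^{-1/2}.$$

The *strip* is the set $|z|\le\delta^2/h$, and the *double strip* is $|z|\le2\delta^2/h$. Extend the shock curve and the right-hand part $y^+$ of $y$ smoothly, keeping the bounds on $\ddot\xi$ and $\nabla y^+$ up to a factor $C$. At a point of the double strip, let $h\sigma$ be the time at which the 2-characteristic of $y^+$ crosses the curve $z=0$. Thus $\sigma$ is the emission time of the outgoing wave, measured in steps. It is bi-Lipschitz in $j$, and $n-\sigma\asymp z$.

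Set $B=1$ outside the strip. In the strip, set

$$B=B(\sigma,d)=d^{-1/32}+(hd)^{1/32}+\min\{1,d^{3/4}/|\sigma|\}+\beta\big(s(h\sigma),\sqrt d\,\big).$$

Then $B\le5$ and $\omega\le CB/d$. For $d'\asymp d$,

$$B(\sigma',d')\le CB(\sigma,d)\big(1+|\sigma'-\sigma|/\sqrt d\,\big). \tag{18}$$

Below, sums are taken along a walk, and the index $0$ refers to its starting point.

**Lemma 4.** *Let $|\hat y-\bar y|\le C\delta^2$. Then:*

1. *$\mathbb E_1\sum\mathsf e\le C\delta^{-2}$, $\ \mathbb E_2\sum\mathsf e\le C\delta^{-1}$ and $\mathbb E_i\sum\omega\lesssim1$.*
2. *If $i=1$, or if $i=2$ and $z_0\le0$, then $\mathbb E_i\sum(d^{-2}+hd^{-1/2})\lesssim d_0^{-1}+h^{1/2}$.*
3. *A 2-walk spends an expected number of at most $C$ steps in each unit $z$-interval of the strip.*
4. *$\mathbb E_1\sum B/d\lesssim1$. At each fixed time, the sum of $B/d$ over the strip is also $\lesssim1$.*

*Proof.* In the double strip, the mean increment of $z$ is $b=s-a_i(\hat y)+O(C_*h)$.

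For $i=1$, Lemma 1 gives $b=\frac12|[a_1]|\tanh(\kappa z/2)+O(\delta^2)$. Let $\varphi=1/\cosh(\vartheta\delta z)$ and $\mathsf t=\tanh(\vartheta\delta z)$. By Taylor expansion, the expected relative change of $\varphi$ in one step is at most

$$\delta^2\big(-c\vartheta\mathsf t^2+C\vartheta^2\mathsf t^2-c\vartheta^2\big)+C\delta^3.$$

This is at most $-c\delta^2$ for a small fixed $\vartheta$. Outside the double strip, $\varphi$ is exponentially small in $1/h$, even relative to its values in the strip. Markov's inequality therefore gives

$$\mathbb P(|z_m|\le r)\le Ce^{\vartheta\delta(r-|z_0|)-c\delta^2m}+O(h^\infty),\qquad r\le\delta^2/h. \tag{19}$$

In particular, $d_m\ge c\min\{d_0+\delta m,\delta^2/h\}$, except with probability $Ce^{-c\delta|z_0|-c\delta^2m}+O(h^\infty)$.

For $i=2$ we have $b\le-c$. Azuma's inequality shows that a return to the same unit interval after $m$ steps has probability at most $Ce^{-cm}+O(h^\infty)$. Here the last term accounts for crossing half of the double strip against the drift. This proves point 3. For $z_0\le0$, the same inequality gives the above lower bound on $d_m$. Points 1 and 2 follow by summation, since there are at most $C/h$ steps.

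For point 4, the steps outside the strip contribute at most $C\delta^{-2}$. By the Markov property we may start in the strip. Along a 1-walk in the double strip, $\sigma$ has mean increment at most $-c$, because $a_1<a_2$. As before, each unit $\sigma$-interval is visited at most $C$ times in expectation.

Group the steps by the dyadic size $R$ of $d_0+m$. Outside the exceptional events above, whose total contribution is $\lesssim1$, we have $c\delta^2R\le d_m\le CR$ and $|\sigma_m-\sigma_0|\le CR$. It remains to bound

$$\sum_{R\le C/h}\frac1R\int_{|\sigma-\sigma_0|\le CR}B(\sigma,R)\,d\sigma.$$

The first two terms of $B$ give geometric series, and the third gives at most $C\sum R^{-1/4}\log(2R)$. For the last term, split the integral at $h\sigma=0$ and $h\sigma=T$, and apply Lemma 3. The sum at a fixed time is bounded by the same expression with $\sigma_0=n$. □

### 3.4. A priori estimates for the linear schemes

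Put

$$q=\delta^2\mathsf e+h+\varepsilon/d,\qquad V_1=\delta^{5/2}\mathsf e+h+\varepsilon B/d,\qquad V_2=\delta^2\mathsf e+h+\varepsilon\omega.$$

Then $qd^{-1/2}\le CV_i$, $\ V_i\le Cq$ and $q\le C\delta/d$.

A grid function $y'$ is *regular* on a set if it satisfies (8) there up to an error $C\varepsilon d^{-3/2}$, and

$$|y'-\bar y|\le C(\delta^2\mathsf e+h^{1/2}+\varepsilon d^{-1/2}),\qquad|\Delta w_2(y')|\le CV_1,\qquad|\Delta w_1(y')|\le CV_2.$$

By Lemma 1, $\bar y$ is regular. For a pair of regular functions, define $\hat y$ by $2w(\hat y)=w(y')+w(y'')$, and put $Z_i=l_i(\hat y)Z$. Where the pair is not regular we take $\hat y=\bar y$; walks will be stopped before they reach such points. For $K$ large, Lemma 4 shows that a walk of at most $M$ steps satisfies

$$\mathbb E_i\sum V_i\le C(\delta^{1/2}+hM). \tag{20}$$

**Lemma 5.** *For a regular pair, a solution of (11) satisfies $Z_i^{n+1}=P_iZ_i^n+H_i$, where*

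$$|H_i|\le C\big(V_i|Z|^*+q|\Delta Z|^*+|G|\big). \tag{21}$$

*Proof.* We have $|\Delta y'|+|\Delta y''|+|y'-y''|^2\le Cq$. Hence $A^\pm$ differ by $O(q)$ from $\partial_1F(\hat y,\hat y)$ and $-\partial_2F(\hat y,\hat y)$, respectively. Taylor expansion of (8) gives

$$w_k(\hat y^{n+1})-P_kw_k(\hat y^n)=O(qd^{-1/2}),\qquad k=1,2.$$

For $k\ne i$, we also have $(P_k-P_i)w_k(\hat y)=O(V_i)$. Regarding $l=l_i(\hat y)$ as a function of $w$, we conclude that $l^{n+1}-P_il^n=O(V_i)$. Finally, the discrete product rule gives

$$Z_i^{n+1}-P_iZ_i^n=(l^{n+1}-P_il^n)Z^n+O(q|\Delta Z|^*+|G|).\qquad\square$$

Suppose that the scheme starts at $n_0$, and that $|Z|\le S$ and $|G|\le\Gamma\omega$. Apply Lemma 2 with $M=\min\{\lfloor d/16\rfloor,n-n_0\}$ and with the crude bound $|H_i|\le C(qS+\Gamma\omega)$. This gives

$$|\Delta Z|\le C(S+\Gamma)\min\{d,n-n_0+1\}^{-1/2}. \tag{22}$$

Only the bounds on the backward cone are needed, and on this cone $z$ varies by at most $d/4$. If $Z^{n_0}=0$, the minimum can be replaced by $d$.

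**Lemma 6.** *If the pair is regular everywhere and $|G|\le\Gamma\omega$, then*

$$\|Z^n\|_\infty\le C\|Z^{n_0}\|_\infty+C\delta^{-k}\Gamma.$$

*Proof.* Let $S$ be the supremum of $|Z|$ over $M$ steps. Insert (21) and (22) into (16). When $m=n-n_0+1<d$, we have $qm^{-1/2}\le C\delta m^{-3/2}$, so these terms add up to at most $C\delta$. By (20) and Lemma 4,

$$S\le C\|Z^{n_0}\|_\infty+C(\delta^{1/2}+hM)S+C\delta^{-k}\Gamma.$$

Absorb the second term for $hM\le c$, and repeat the argument at most $C$ times. □

We also need a local estimate, in which only the components that travel towards the shock enter as data.

**Lemma 7.** *Let $\delta^{-3}\le R\le\delta^4/h$ and $L=\lceil C_1R/\delta\rceil$, where $C_1$ is a large constant. On the box $|z|\le4R$, $n_0\le n\le n_1$, let the pair be regular, $|Z|\le S$ and $|G|\le\Gamma\omega$. Suppose also that, in the box,*

$$|Z_1|\le I\quad\text{for }|z|\ge R,\qquad|Z_2|\le I\quad\text{for }z\le-R.$$

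*Then, for $\nu\in\mathbb N$, $|z|\le2R$ and $n_0+\nu L\le n\le n_1$,*

$$|Z|\le CI+C\delta^{-k}\Gamma+C\big(2^{-\nu}+R^{-1/8}+(hR)^{1/2}\big)S.$$

*Proof.* Let $S_\nu$ be the maximum to be estimated, and start a walk in the set that defines $S_{\nu+1}$. Stop the 1-walk when $|z|\ge R$, and stop the 2-walk when $z\le-R$ or $z\ge3R$. Stop both after $L/2$ steps at the latest. By (19) and Azuma's inequality, the stopped component is bounded by $I$, except with probability $C/R$.

At points with $|z|\le R$, estimates (21) and (22) give $|H_i|\le CV_i(S_\nu+\Gamma)+C\Gamma\omega$. Points with $R<z\le3R$ are visited only by the 2-walk, and there we use $S$ in place of $S_\nu$. By Lemma 4, point 3, the expected sum of $V_2$ over these points is at most $C(R^{-1/8}+(hR)^{1/2})$. Since $hL\le C\delta^3$, (16) and (20) yield

$$S_{\nu+1}\le\tfrac12S_\nu+CI+C\delta^{-k}\Gamma+C\big(R^{-1/8}+(hR)^{1/2}\big)S.$$

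Iteration proves the lemma. □

### 3.5. A priori estimates for the state

Normalize $\Phi_h^0=\bar\Phi^0$, and put

$$W=\Phi_h-\bar\Phi,\qquad v=\Delta^-W=y_h-\bar y,\qquad g_i=w_i(y_h)-w_i(\bar y).$$

**Proposition 1.** *For $K$ large, $\delta\le\delta_0$ and $h$ small,*

$$|g|\le\varepsilon d^{-1/2},\qquad|\Delta g_1|\le\varepsilon\omega,\qquad|\Delta g_2|\le\varepsilon B/d. \tag{23}$$

*In particular, $y_h$ is regular, and its variation on bounded $x$-intervals is bounded uniformly in $h$ and $n$.*

*Proof.* The last assertions follow from (23), (14) and Lemma 4, point 4. At $n=0$ we have $g=0$. Assume that (23) holds up to some time level. We prove the same bounds up to that level with $C\delta^{-k}\varepsilon^2$ in place of $\varepsilon$.

*Step 1: the potential.* The function $W$ solves the scheme of the regular pair $(y_h,\bar y)$, with $W^0=0$ and $G=-\bar G$. Since $|\bar G|\lesssim\varepsilon^2\omega$, Lemma 6 and (22) give

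$$|W|\lesssim\varepsilon^2,\qquad|v|+|g|\lesssim\varepsilon^2d^{-1/2}. \tag{24}$$

*Step 2: the Riemann invariants.* Form $P_i$ with $y_h$. Then $w_i(y_h^{n+1})-P_iw_i(y_h^n)$ is a smooth function of $y_h$ and $\Delta^\pm y_h$ that vanishes to second order in the differences. Subtract the corresponding identity for $\bar y$. We obtain $g_i^{n+1}=P_ig_i^n+H_i$, where

$$|H_i|\le C\big(|v|^*|\Delta\bar y|^*+(|\Delta v|^*)^2+|\bar G|^*\big)\lesssim\varepsilon^2(d^{-2}+hd^{-1/2}). \tag{25}$$

Here we used (24) for $v$ and (23) for $\Delta v$. Lemma 4, point 2, now gives

$$|g_1|\lesssim\varepsilon^2(d^{-1}+h^{1/2})\ \text{ everywhere},\qquad|g_2|\lesssim\varepsilon^2(d^{-1}+h^{1/2})\ \text{ for }z\le0. \tag{26}$$

By Lemma 2, it follows that $|\Delta g_1|\lesssim\varepsilon^2\omega$ and $|\Delta g|+|\Delta v|\lesssim\varepsilon^2/d$.

*Step 3: the outgoing wave.* We claim that

$$|g_2|\lesssim\varepsilon^2B/\sqrt d. \tag{27}$$

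This follows from (24) wherever $1\lesssim B$, from (26) if $z\le0$, and directly from (25) if $n\le d/16$. We may therefore fix a point with

$$z>0,\qquad n>d/16,\qquad|\sigma|\ge d^{3/4},\qquad\delta^{-k_1}\le d\le\delta^{k_1}/h,$$

where $k_1$ is a large absolute exponent. In this step, primes denote quantities at a variable grid point. Put

$$\rho=\sqrt d,\qquad\theta=d^{-1/16}+(hd)^{1/4},\qquad R=\rho/\theta,\qquad\beta=\beta(s(h\sigma),\rho).$$

Then $h^{1/16}\le\theta\le2\delta^{k_1/16}$ and $R\le\rho^{9/8}$.

*(a) The translation.* Take a minimizer in the definition of $\beta$, and pass to its smallest multiple $(\tau,\ell)$ with $\tau\ge\theta^{1/2}\rho$. Then

$$\theta^{1/2}\le\tau/\rho\le\beta+\theta^{1/2}\le3,\qquad\eta:=|\ell-\tau s(h\sigma)|\le\beta\tau/\rho\le6. \tag{28}$$

A tilde denotes the translate, as in $\tilde W_j^n=W^{n-\tau}_{j-\ell}$. The difference $D=W-\tilde W$ solves the scheme of the pair $(y_h,\tilde y_h)$, with

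$$|G|\le C(|v|+|\tilde v|)^*\,|\bar y-\tilde{\bar y}|^*+|\bar G-\tilde{\bar G}|.$$

The layer is displaced by

$$|\tilde z'-z'|\le\eta+C\tau h(|n'-\sigma|+\tau)+C_*\tau h.$$

Let $\nu=\lceil\log_2(1/\theta)\rceil$, and take $L$ from Lemma 7. For $k_1$ large we have $(\nu+1)L\le\rho\theta^{-2}\le\rho^{5/4}$. We work in two regions:

- the *box* $|z'|\le4R$, $|n'-\sigma|\le(\nu+1)L$, which is needed only if $\sigma>0$;
- the *tube* $z'\ge R$, $|\sigma'-\sigma|\le R$, $\tau\le n'\le n$.

In the box, the displacement is at most $\eta+\theta$. In the tube, it is at most $z'/4$. There we also have $z'\le Cd$, and both $\mathsf e'$ and its translate are at most $C\varepsilon^3/z'^2$.

In both regions $|\sigma'|\ge d^{3/4}/2\gg\tau$. Moreover, the translation changes the last term of $B'$ by at most a bounded factor and an additive error $C\sqrt{d'}\,\tau h\le C(hd')^{1/2}$. Hence $\tilde B'\le CB'$. Together with (13) and (15), this shows that $\tilde y_h$ is regular in both regions. Since $\tau h^{1/2}\le\theta$, the same bounds and (24) give

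$$|G|\lesssim\varepsilon^2(\eta+\theta)\omega'\ \text{ in the box},\qquad|G|\lesssim\varepsilon^2\omega'\ \text{ in the tube}.$$

*(b) Increments.* At a point of either region with $|z'|\ge R$, write $D$ as the sum of the increments of $W$ along a lattice path with $|\ell|$ space steps and $\tau$ time steps. A space increment is $\pm v$. A time increment is $-f'(\bar y)v$, up to an error $\lesssim\varepsilon^2/d'$. Along the path, $\bar y$ stays within $Cd'^{-1/2}$ of the value of $\hat y$ at the endpoint. Therefore

$$\Big|D_i-\operatorname{sgn}(\ell)\sum_{\rm space}g_i+a_i(\hat y)\sum_{\rm time}g_i\Big|\lesssim\varepsilon^2\tau/d'. \tag{29}$$

*(c) The box.* By (26) and (29), Lemma 7 applies with

$$I\lesssim\varepsilon^2\tau(R^{-1}+h^{1/2})\lesssim\varepsilon^2\theta,\qquad S\lesssim\varepsilon^2.$$

Also $R^{-1/8}+(hR)^{1/2}\le\theta$. Hence $|D|\lesssim\varepsilon^2(\eta+\theta)$ for $|z'|\le2R$ and $|n'-\sigma|\le L$.

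*(d) The tube.* Run the 2-walk from the fixed point until it leaves the tube or reaches $n'=\tau$. This takes at most $Cd$ steps. In the tube, (21) and (24) give $|H_2|\lesssim\varepsilon^2\omega'$. By Lemma 4, point 3, the expected sum of these terms is

$$\lesssim\varepsilon^2\big(R^{-1/8}+(hd)^{1/2}\big)\lesssim\varepsilon^2\theta.$$

There are three ways to stop.

- If the walk stops with $z'<R$, then $n'=\sigma+O(R)$. So $\sigma>0$, and (c) applies.
- If it stops at $n'=\tau$ with $z'\ge R$, then $D=W^\tau$. Summing the crude bound $C(q|W|^*+|\bar G|)$ over $\tau$ steps gives $|D|\lesssim\varepsilon^2\tau/R\lesssim\varepsilon^2\theta$.
- Otherwise, $|\sigma'-\sigma|>R$. The mean increment of $\sigma'$ is $O(|\hat y-y^+|+C_*h)=O(d'^{-1/2})$. By Lemma 4, point 3, and the martingale variance bound, $\mathbb E|\sigma'-\sigma|\le C\rho$ at the stopping time. This case thus has probability at most $C\theta$, and we use $|D|\lesssim\varepsilon^2$.

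Formula (16) now gives $|D_2|\lesssim\varepsilon^2(\eta+\theta)$ at the fixed point.

*(e) Conclusion.* Along the path in (29), $g_2$ varies by $\lesssim\varepsilon^2\tau/d$. Also $|\ell-\tau a_2|\ge c\tau$. Consequently, by (28),

$$\rho|g_2|\lesssim\varepsilon^2\Big(\frac{\rho(\eta+\theta)}\tau+\frac\tau\rho\Big)\lesssim\varepsilon^2(\beta+\theta^{1/2})\lesssim\varepsilon^2B.$$

This proves (27).

*Step 4: closing the induction.* We show that $|\Delta g_2|\lesssim\varepsilon^2B/d$. Where $1\lesssim B$, this is contained in Step 2. For $z\le-\delta^{-1}$, it follows from (26) and Lemma 2. If $n\le d/16$, it follows from (25), Lemma 2 and $g^0=0$.

At the remaining points, apply Lemma 2 with $M=\lfloor d/16\rfloor$. As in (d), the walk satisfies $\mathbb E|\sigma_M-\sigma_0|^2\le Cd$. By (18), $\mathbb EB_M^2\le CB_0^2$. Inserting (25) and (27) into (17) gives the bound.

By (25), one further time step changes these improved bounds by a factor $\lesssim1$. For $K$ large, (23) therefore holds at the next time level. □

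### 3.6. Convergence of the adjoint scheme for Lipschitz continuous end data

We first identify the jump condition that the sensitivity scheme selects.

**Definition 2.** A time $t_0\in(0,T]$ is *compatible* with a vector $M$ if, for every $\eta>0$, there are grid functions $Y=Y_h$ with the following properties on an $h$-independent neighbourhood of $(t_0,\xi(t_0))$. They are bounded uniformly in $h$. For small $h$ they solve the sensitivity scheme with $|G|\le\eta\omega$. Finally,

$$Y-M\mathbf 1_{z>0}\to0\quad\text{as }h\to0,\ \ (t_n,x_j)\to(t_0,\xi(t_0)),\ \ |z|\to\infty.$$

**Lemma 8.** *If $s(t_0)$ is irrational, then $t_0$ is compatible with $[y](t_0)$.*

*Proof.* Choose integers $\tau\ge1$ and $\ell$ such that $\eta=\ell-\tau s(t_0)$ satisfies $0<|\eta|\le1/\tau$. Here $|\eta|$ can be made arbitrarily small. With $y_\pm=y_\pm(t_0)$, put

$$Y=\eta^{-1}\big(\Phi_h-\tilde\Phi_h-\ell y_-+\tau f(y_-)\big).$$

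The difference $\Phi_h-\tilde\Phi_h$ is a sum of $|\ell|+\tau$ states and numerical fluxes. Thus $Y$ is bounded by a constant that depends on $\tau$ and $\ell$. By Proposition 1, its limits on the two sides are $0$ and

$$\eta^{-1}\big(\ell[y]-\tau[f(y)]\big)=[y].$$

Moreover, $Y$ solves the scheme of the pair $(y_h,\tilde y_h)$ with $G=0$. Near $(t_0,\xi(t_0))$ this pair is regular, as in Step 3(a), since $|\tilde z-z|\le2$. Apply Lemma 7 with $R=r/h$, choosing first $\nu$ large, then $r$ small, and then $h$ small. On a smaller neighbourhood we obtain $|Y|\le C$, with $C$ independent of $\tau$ and $\ell$.

By (22), $|\Delta Y|\le Cd^{-1/2}$ there. We also have $|\eta\Delta^-Y|=|y_h-\tilde y_h|\le C\tau/d$. The matrices of the pair differ from those of the sensitivity scheme by $O(|y_h-\tilde y_h|^*)$. Hence $Y$ solves the sensitivity scheme with

$$|G|\le C|\eta|(|\Delta Y|^*)^2\le C\min\{|\eta|d^{-1},|\eta|^{-3}d^{-2}\}\le C|\eta|^{1/2}d^{-9/8}.\qquad\square$$

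**Proposition 2.** *Let $M(t)$ be smooth with $l_1(y_+)M\ne0$, and suppose that almost every $t$ is compatible with $M(t)$. Let $Z$ be as in Definition 1, but with the jump condition $[Z]=\zeta M$. Let $Z_h$ solve the sensitivity scheme with $G=0$ and data $Z(t_1,x_j)$ at the last time level not exceeding $t_1$.*

*Then $Z_h^N\to Z(T,\cdot)$ boundedly almost everywhere. At every compatible time $t_0>t_1$, the functions $Y$ of Definition 2 satisfy*

$$\limsup_{h\to0,\ (t_n,x_j)\to(t_0,\xi(t_0))}\big|Z_h-Z_-(t_0)-\zeta(t_0)Y\big|\le C|\zeta(t_0)|\delta^{-k}\eta. \tag{30}$$

*In particular, $Z_h-Z\to0$ in this limit if also $|z|\to\infty$.*

*Proof.* By Lemma 6, $Z_h$ is bounded. We use half-relaxed limits in the manner of Barles and Perthame (1987). Off the shock, let $\mathcal E$ and $\mathcal E_i$ be the upper limits of $|Z_h-Z|$ and $|l_i(y)(Z_h-Z)|$ as $h\to0$ and $(t_n,x_j)\to(t,x)$. These functions are bounded and upper semicontinuous.

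Consider a segment of an $i$-characteristic from $(t',x')$ to $(t,x)$ that avoids the shock. We claim that

$$\mathcal E_i(t,x)\le\mathcal E_i(t',x')+C(\delta^{1/2}+t-t')\operatorname*{ess\,sup}_{\text{segment}}\mathcal E, \tag{31}$$

and that the first term can be omitted if $t'=t_1$.

Near the segment, $y_h=y+O(C_*h^{1/2})$ and $q+V_i\le C_*h$. So $Z_h-Z$ solves the sensitivity scheme there with $G=O(C_*h^{3/2})$. By (22), the last two terms in (21) contribute $O(C_*h^{1/2})$ to (16). The walk converges uniformly in probability to the characteristic.

The set where $\mathcal E$ exceeds its essential supremum by at least a fixed amount is compact and null. It has neighbourhoods of arbitrarily small length, and these contribute arbitrarily little because $V_i\le C_*h$. On the rest of the segment we use (20). This proves (31). The same argument shows that $\mathcal E=0$ at $t=t_1$.

Call a point off the shock *good* unless it lies on a 2-characteristic that leaves the shock at time $t_1$ or at an incompatible time. Almost every point of each 1-characteristic, and of each line $t=\text{const}$, is good.

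Suppose that $\mathcal E=0$ at all good points with $t\le t_2$. Let $S$ be its supremum over the good points with $t\le t_2+c_1$, and put $\mu=\delta^{1/2}+c_1$. Backward 1-characteristics never meet the shock, and neither do backward 2-characteristics on the left. Thus (31) gives, up to time $t_2+c_1$,

$$\mathcal E_1\le C\mu S\ \text{ on both sides},\qquad\mathcal E_2\le C\mu S\ \text{ on the left}.$$

Let $t_0\in(t_1,t_2+c_1)$ be compatible. Apply Lemma 7 to $Z_h-Z_-(t_0)-\zeta(t_0)Y$ with $R=r/h$. Let $h\to0$, then $r\to0$, and then $\nu\to\infty$. In this limit the incoming data are at most $C\mu S$. We obtain (30) with the additional term $C\mu S$ on the right. Letting $\eta\to0$ gives $\limsup\mathcal E\le C\mu S$ at $(t_0,\xi(t_0))$.

Now apply (31) to the 2-characteristic through a good point on the right. Follow it back to time $t_2$, or arbitrarily close to the shock. This gives $\mathcal E_2\le C\mu S$ at that point. Altogether $S\le C\mu S$, so $S=0$ if $c_1$ and $\delta_0$ are small.

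Finitely many repetitions reach $T$. The application of Lemma 7 then gives (30) at every compatible time. □

*Proof of Theorem 1.* By Proposition 1, Lemma 6 applies to the sensitivity scheme. Point 1 follows from (12) by taking the supremum over $\|Z^n\|_\infty\le1$.

For point 2, the functions $p_h$ have uniformly bounded support and variation. By (9), $\|p^{n+1}-p^n\|_{L^1}\le Ch|p^{n+1}|_{TV}$. Hence every sequence has a subsequence that converges in $L^1$, uniformly in time.

If $s$ is not constant, its level sets are null by (4). If it is constant, it is irrational by assumption. In both cases Lemma 8 shows that Proposition 2 applies with $M=[y]$. For $\varphi$ and $Z$ as in Definition 1, (12) gives

$$\int p_h(t_1)\cdot\varphi\,dx=\sum_jp_j^N\cdot\Delta^-Z(T,x_j)-\sum_j\Delta^+p_j^N\cdot\big(Z_{h,j}^N-Z(T,x_j)\big). \tag{32}$$

The first sum tends to the right side of (6). The second tends to zero by dominated convergence, since $|\Delta^+p^N|\le C_*h$. Thus every limit satisfies (6), and the whole family converges. □

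### 3.7. Convergence of the adjoint scheme for discontinuous end data

*Proof of Theorem 2.* By Lemma 1 and Proposition 1, $\max|\Delta^+y^N|\ge c\delta^2$, while $|\Delta^+y^N|\le Cq$. Hence $|\xi_h-\xi(T)|\le C_*h$. Since $r/h\to\infty$ and $r\to0$, (23) gives $\pi_h\to\pi_*$.

By Proposition 1, the end data (10) have uniformly bounded variation. We therefore have the same compactness as before. The first sum in (32) again tends to the right side of (6), because $p_j^N=\pi_h$ in the cell that contains the shock.

Consider the second sum. At any fixed positive distance from $\xi(T)$ we have $|\Delta^+p^N|\le C_*h$, so this part tends to zero. For $|x_j-\xi(T)|\le r/2$ we have $\Delta^+p^N=0$. If $s(T)$ is irrational, the remaining part is small by the last assertion of Proposition 2 and the variation bound.

In general, $|\Delta^+p^N|\le C_*h/r$. The second sum is then at most $C_*r^{-1}$ times a local $L^1$ norm of $Z_h^N-Z(T,\cdot)$. This norm tends to zero and does not depend on $r$. Take countably many pairs $(t_1,\varphi)$ that determine $p$. A diagonal choice gives $r_0(h)\to0$ for which all the quotients tend to zero. □

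## 4. Application to standard finite difference schemes

Consider fluxes in viscosity form,

$$F(y',y'')=\tfrac12\big(f(y')+f(y'')\big)-\tfrac12Q(y',y'')(y''-y'),$$

where $Q$ is smooth and $Q(y,y)r_i=Q_i(y)r_i$. Then $\alpha_i^\mp=\lambda(Q_i\pm a_i)/2$, so Assumption 3 is equivalent to

$$|a_i|<Q_i<1/\lambda.$$

This covers the modified Lax–Friedrichs scheme, for which $Q=(\gamma/\lambda)I$ with $\lambda|a_i|<\gamma<1$. It also covers Rusanov and Roe schemes whose viscosity coefficients are smoothed and satisfy these strict inequalities.

**Corollary 1.** *Let $f(\varrho,m)=(m,m^2/\varrho+P(\varrho))$ for $\varrho>0$, with a smooth pressure such that $P'>0$ and $(\varrho P)''>0$. Theorems 1 and 2 apply to this system and the above schemes. In particular, suppose that Assumption 2 holds with $\delta\le\delta_0$, the data are prepared, and the shock speed is not constant. Then the corrected discrete gradient of Theorem 2 converges for every admissible $\lambda$.*

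*Proof.* The functions $m/\varrho\mp\int\sqrt{P'(\varrho)}\,\varrho^{-1}d\varrho$ are global Riemann invariants, and $(\varrho P)''>0$ is genuine nonlinearity. Assumption 1 holds after a choice of sign. □

## 5. A resonant example

Near $y=0$, let $f(y)=(y_1^2/2,\ y_2+y_1^2)$, so that $a_1=y_1$ and $a_2=1$. Take $\lambda=1/4$ and

$$F(y',y'')=\tfrac12\big(y_1'y_1'',\ \ y_2'+y_2''+(y_1')^2+(y_1'')^2\big)-(y''-y').$$

Assumptions 1 and 3 hold, with $\alpha_i^\mp=\frac14(1\pm a_i/2)$. Let $T=1$, and let $y$ be the stationary shock at $x=0$ with $y_\pm=(\mp\delta,0)$. It satisfies Assumption 2.

**Theorem 3.** *For every small $\delta>0$ there are prepared data, a linear objective supported away from the shock, and a direction $\varphi\in C_c^\infty(0,\infty)$ such that the exact discrete directional derivative converges to a wrong value. The limit does not change if the end data are modified in a shrinking neighbourhood of the shock by functions of uniformly bounded variation.*

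*Proof.* Define $\kappa$ by $\tanh\kappa=\delta/2$. For a phase $\theta$, put $S_j=\operatorname{sech}^2\kappa(j-\theta)$ and

$$U_j=\Big(-\delta\tanh\kappa(j-\theta),\ \ \delta^2\sum_{k\ge0}3^{-k-1}(S_{j+k}+S_{j+k+1})\Big).$$

The addition formula for $\tanh$ and the identity $3U_{j,2}-U_{j+1,2}=\delta^2(S_j+S_{j+1})$ show that $F(U_j,U_{j+1})=f(y_\pm)$. Thus $U$ is a stationary solution of (8). It has the properties in Lemma 1 with $\xi_1=\theta$ and $\bar G=0$, so we may take $y_h=\bar y=U$.

Differentiation in $\theta$ shows that $Y_j=\sum_{k\le j}\partial_\theta U_k$ is a stationary solution of the sensitivity scheme. Its limit at $-\infty$ is $0$, and its limit at $+\infty$ is

$$M=\big(\delta\kappa\,m(\theta),\ \delta^2m'(\theta)\big),\qquad m(\theta)=\sum_j\operatorname{sech}^2\kappa(j-\theta).$$

Hence every time is compatible with $M$. The Fourier transform of $\operatorname{sech}^2$ has no real zeros, so $m$ is not constant. Choose $\theta$ with $m'(\theta)\ne0$. Then $M$ is not parallel to $[y]=(-2\delta,0)$.

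Evaluate $r_1,r_2$ at $y_+$, and normalize $r_2=(0,1)$. Take a nonzero $g\in C_c^\infty(0,\delta/2)$, and put $\varphi=g'r_1$. For either jump direction, the solution of the linear problem vanishes for $x<0$. For $x>0$ it equals

$$Z=g(x+\delta t)r_1+b\,g(\delta(t-x))r_2.$$

The reflection coefficient $b$ is determined by requiring $r_1+br_2$ to be parallel to the jump direction. Its values $b_M$ and $b_{[y]}$ are therefore different.

Let $J(y)=\int\psi_0(x)y_2(1,x)\,dx$, where $\psi_0\in C_c^\infty(1/4,2)$ is chosen so that

$$A=-\int\psi_0'(x)g(\delta(1-x))\,dx\ne0.$$

The true derivative is $b_{[y]}A$. By (12) and Proposition 2, the derivative of the discrete objective $h\sum_j\psi_0(x_j)y^N_{j,2}$ tends to $b_MA$.

Finally, $Z_-(1)=0$ and $\zeta(1)=0$. By (30), $Z_h^N$ tends to zero uniformly on shrinking neighbourhoods of $x=0$. By (12), modifications of the end data that are supported there and have uniformly bounded variation do not change the limit. □

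The error in this example is independent of $h$, although it is exponentially small in $1/\delta$. We do not claim that every scheme fails at every rational speed.
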